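# Preserving symmetric bimodality under convolution is a concavity property of the second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the symmetric distributions, on $\mathbb Z$ and on $\mathbb R$, whose convolution with every symmetric distribution having at most two modes again has at most two modes. On $\mathbb R$, apart from the Dirac mass, they are those with a continuous density $f$ that is $C^1$ away from $0$ and satisfies $f'<0$ and $f''=\Psi(f)$ on $\{x>0: f(x)>0\}$, for some concave function $\Psi$. The answer on $\mathbb Z$ is analogous. As an application, adding $k$ independent copies of a centred uniform variable to an independent symmetric bimodal variable can produce arbitrarily many modes if $1\le k\le5$, and never more than two if $k\ge6$.

**Contents.** 1. Introduction. 2. Definitions. 3. Discrete case. 4. Continuous case. 5. Sums of uniform variables. References.

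## 1. Introduction

The effect of convolution on the modes of a distribution is well understood when there is only one mode. Ibragimov [Ibr56] proved that a distribution on $\mathbb R$ preserves unimodality exactly when it is log-concave, and Keilson and Gerber [KG71] proved the same on $\mathbb Z$. Less is needed among symmetric distributions: by a theorem of Wintner, every symmetric unimodal distribution preserves symmetric unimodality (see [DJD88]).

For two modes, even symmetry and log-concavity together are not enough. Arnal [Arn21], refuting the main claim of [HLL+17], showed that a symmetric log-concave distribution can turn a symmetric bimodal one into a distribution with arbitrarily many modes. In the other direction, the variation diminishing theory of Schoenberg and Karlin [Kar68] shows that a Pólya frequency density of order $4$ never creates a third mode. See [Der25] for recent results of this kind, and [HMZ04] for the behaviour of modes under the compactly supported kernels of statistics. This sufficient condition makes no use of symmetry, and we will see that it is not necessary.

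We ask which hypothesis should replace log-concavity. Throughout, "symmetric" means symmetric about $0$. Say that a symmetric distribution $\mu$ on $\mathbb R$ (or $\mathbb Z$) *preserves bimodality* if $\mu*g$ has at most two modes whenever $g$ is an even continuous density (or mass function) with at most two modes.

**Theorem 1.1.** *Let $p$ be an even mass function on $\mathbb Z$. Let $R=\sup\{\ell:p(\ell)>0\}\le\infty$ and $\Delta p(\ell)=p(\ell-1)-2p(\ell)+p(\ell+1)$. Then $p$ preserves bimodality if and only if*

*(a) $p(\ell)>p(\ell+1)$ for all integers $0\le \ell\le R$, and*

*(b) the points $(p(\ell),\Delta p(\ell))$, $0\le \ell\le R+1$, lie on the graph of a concave function.*

The continuous statement assumes no regularity of $\mu$. Regularity is part of its conclusion.

**Theorem 1.2.** *Let $\mu\ne\delta_0$ be a symmetric probability measure on $\mathbb R$. Then $\mu$ preserves bimodality if and only if it has a continuous density $f$ such that, with $R=\sup\{x:f(x)>0\}\le\infty$,*

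*(a) $f$ is $C^1$ on $(0,\infty)$ and $f'<0$ on $(0,R)$, and*

*(b) $f$ is $C^2$ on $(0,R)$, and $f''=\Psi(f)$ there for some concave $\Psi:(0,f(0))\to\mathbb R$.*

*Otherwise, $\mu*g$ has at least three modes for some smooth, even, strictly bimodal density $g$.*

If (a) holds and $f$ is $C^3$ on $(0,R)$, then (b) says that **$f'''/f'$ is nondecreasing on $(0,R)$**. This is the counterpart of Ibragimov's condition that $f'/f$ be nonincreasing.

Arnal's examples are built on the uniform distribution. Our third result says exactly how many uniform variables it takes to remove the phenomenon.

**Theorem 1.3.** *Let $B_k$ be the density of a sum of $k$ independent uniform variables on $[-\frac12,\frac12]$.*

1. *If $k\ge6$, then $B_k$ preserves bimodality.*
2. *If $1\le k\le5$, then for every $n$ there is a smooth, even, strictly bimodal density $g$ such that $B_k*g$ has at least $n$ modes.*

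**Remark 1.4.** Preserving bimodality is clearly stable under convolution. Hence so are the pairs of conditions (a), (b) in Theorems 1.1 and 1.2. The proofs also show that these conditions imply log-concavity.

The closest earlier appearance of condition (b) that we know is in random matrix theory. Under the smoothness and integrability hypotheses of Förster, Kieburg and Kösters [FKK21], monotonicity of $f'''/f'$ is the condition for $-f'(\sqrt x)$ to define a Pólya ensemble of antisymmetric $5\times5$ matrices. For such $f$, stability under convolution is a case of their Corollary 2.6(c). We do not use their results.

Section 2 contains the definitions and three elementary lemmas. Theorems 1.1, 1.2 and 1.3 are proved in Sections 3, 4 and 5 respectively.

## 2. Definitions

Functions in this section are defined on $\mathbb R$ or on $\mathbb Z$. A continuous density or a mass function $g$ has *at least $n$ modes* if there are points $x_0<\dots<x_{2n}$ with
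$$g(x_0)<g(x_1)>g(x_2)<\dots<g(x_{2n-1})>g(x_{2n}).$$
Thus a flat peak counts once.

An even function $\phi$ has a *valley* if $\phi(x)>\phi(y)<\phi(z)$ for some $0\le x<y<z$. The absence of valleys passes to pointwise limits.

An even continuous density or mass function has at most two modes if and only if it has no valley. Indeed, a valley gives peaks at $-z,x,z$, separated by $-y$ and $y$. Conversely, given three modes we may assume by symmetry that $x_3\ge0$, and then $x_3,x_4,x_5$ form a valley.

A bounded even function is *admissible* if, for some $a\ge0$ in its domain, it is nondecreasing on $[0,a]$ and nonincreasing on $[a,\infty)$. An even continuous density or mass function has no valley exactly when it is admissible. Such a density is *strictly bimodal* if $a>0$ and both monotonicities are strict.

The first lemma lets us test $\mu$ on functions that are neither positive nor integrable.

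**Lemma 2.1.** *Let $\mu$ be a probability measure on $\mathbb R$ and let $\phi$ be admissible. Assume that $\phi$ is continuous or that $\mu$ has a density. Then any finite list of strict inequalities $\mu*\phi(x)<\mu*\phi(y)$ remains true when $\phi$ is replaced by a suitable smooth, even, strictly bimodal density. On $\mathbb Z$, the same holds with an even mass function having at most two modes.*

*Proof.* Adding a constant, we may assume $\phi\ge1$. On $\mathbb Z$, put $\phi_j=\phi\,1_{[-j,j]}$.

On $\mathbb R$, take a smooth even function that agrees with $\phi$ at the points $i/j$, $1\le i\le j^2$, and is monotone between consecutive ones. Choose it constant on $[-1/j,1/j]$, nonincreasing on $[j,j+1]$ and zero beyond. It is admissible for some $a_j>0$. Let $\phi_j$ be its sum with $\frac1j\exp(-(x^2-a_j^2)^2)$.

In both cases, $\phi_j$ is a positive multiple of a density or mass function of the required kind. The $\phi_j$ are uniformly bounded and converge to $\phi$ at its continuity points. Hence $\mu*\phi_j\to\mu*\phi$ pointwise, and we take $j$ large. ∎

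**Lemma 2.2.** *Let $F,G$ be even functions, with $F\ge0$ tending to $0$ at infinity. Suppose that $G-cF$ has no valley for any $c\in\mathbb R$. Then $F$ is nonincreasing on $[0,\infty)$. Moreover, if $0\le x<y<z$ and $F(x)>F(z)$, then $(F(y),G(y))$ lies on or above the line through $(F(x),G(x))$ and $(F(z),G(z))$.*

*Proof.* Dividing by $c$ and letting $c\to+\infty$ shows that $-F$ has no valley. Since $F\ge0$ tends to $0$, it is nonincreasing on $[0,\infty)$. For the second claim, choose $c$ so that $G-cF$ takes the same value at $x$ and $z$. Its value at $y$ cannot be smaller. ∎

This is a form of the known fact, usually attributed to Crouzeix, that a function is concave when all its linear perturbations are quasi-concave.

A kernel $K\ge0$ on $I\times I$, where $I\subset\mathbb R$, is *totally positive of order two* ($TP_2$) if
$$K(x_1,y_1)K(x_2,y_2)\ge K(x_1,y_2)K(x_2,y_1)\qquad(x_1<x_2,\ y_1<y_2).\tag{2.1}$$
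The last lemma is the simplest case of the classical variation diminishing property [Kar68].

**Lemma 2.3.** *Let $K$ be bounded, measurable and $TP_2$. Let $\sigma$ be a finite signed measure on $I$ that is nonnegative on $\{y<a\}$ and nonpositive on $\{y\ge a\}$, and put $K\sigma(x)=\int K(x,y)\,d\sigma(y)$. Then there are no $x_1<x_2$ with $K\sigma(x_1)<0<K\sigma(x_2)$.*

*Proof.* Write $K\sigma=P-N$, where $P,N\ge0$ come from $\{y<a\}$ and $\{y\ge a\}$. Integrating (2.1) gives $P(x_1)N(x_2)\ge N(x_1)P(x_2)$. This is impossible if $P(x_1)<N(x_1)$ and $N(x_2)<P(x_2)$. ∎

## 3. Discrete case

*Proof of Theorem 1.1.* Write $p_\ell=p(\ell)$ and $s_\ell=p_{\ell-1}+p_{\ell+1}$. Since $s=\Delta p+2p$, we may replace $\Delta p$ by $s$ in (b).

*Necessity.* For every real $c$, the function $1_{\{-1,1\}}-c\,1_{\{0\}}$ is admissible. By Lemma 2.1, its convolution with $p$, which is $s-cp$, has no valley. By Lemma 2.2, $p$ is nonincreasing on the nonnegative integers.

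If (a) fails, then $p_{j-1}=p_j>p_{j+1}$ for some $j\ge1$. Since $|j-2|\le j$, we get $s_{j-1}\ge2p_j>s_j$. Then $s-cp$ has a valley at $j-1,j,j+1$ for large $c$, a contradiction. So (a) holds, and (b) follows from Lemma 2.2.

*Sufficiency.* For an even mass function $q$ and $i\ge0$, we have
$$p*q(i+1)-p*q(i)=\sum_{j\ge0}K(i,j)\,\big(q(j+1)-q(j)\big),\qquad K(i,j)=p_{i-j}-p_{i+j+1}.$$
By Lemma 2.3, it suffices to prove that $K$ is $TP_2$ on the nonnegative integers. By (a), $K(i,j)$ is positive if $|i-j|\le R$ and zero otherwise.

Inequality (2.1) is trivial if its right side vanishes. If the right side is positive, then $K>0$ on the whole rectangle $[x_1,x_2]\times[y_1,y_2]$, and (2.1) follows by multiplying the corresponding inequalities for unit squares. So we need only show that
$$D=K(i,j)K(i+1,j+1)-K(i+1,j)K(i,j+1)\ge0\qquad\text{when }|i-j|\le R.$$

Put $u=|i-j|$, $v=i+j+2$ and $L_\ell=p_\ell^2-p_{\ell-1}p_{\ell+1}$. Then
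$$
\begin{aligned}
D&=(p_u-p_{v-1})(p_u-p_{v+1})-(p_{u-1}-p_v)(p_{u+1}-p_v)\\
&=L_u-L_v-p_us_v+p_vs_u.
\end{aligned}\tag{3.1}
$$
Summing the identity $L_\ell-L_{\ell+1}=p_\ell s_{\ell+1}-p_{\ell+1}s_\ell$ over $u\le\ell<v$, we obtain
$$D=\sum_{\ell=u}^{v-1}(p_\ell-p_{\ell+1})(s_\ell+s_{\ell+1})-(p_u-p_v)(s_u+s_v).\tag{3.2}$$

Let $\Psi$ be the piecewise affine function through the points $(p_\ell,s_\ell)$, $0\le\ell\le R+1$. It is concave by (b). For any integers $0\le u<v\le R+1$, the right side of (3.2) equals
$$2\int_{p_v}^{p_u}\Psi-(p_u-p_v)\big(\Psi(p_u)+\Psi(p_v)\big).$$
This is nonnegative because $\Psi$ lies above its chords (the Hermite–Hadamard inequality).

If $v>R+1$, compare the right side of (3.2) with its value at $v=R+1$. The sum and $p_v=0$ are unchanged, while $s_v=0\le s_{R+1}$. So $D\ge0$ in this case too. ∎

Letting $v\to\infty$ in (3.1) with $u$ fixed gives $L_u\ge0$, so $p$ is log-concave.

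**Remark 3.1.** The mass function proportional to $(1,b,1)$ on $\{-1,0,1\}$ is log-concave for $b\ge1$. It preserves bimodality exactly when $b\ge\frac{1+\sqrt5}2$.

## 4. Continuous case

Sufficiency rests on the same inequality as in Section 3. For necessity we smooth $\mu$ with a Gaussian, and we need estimates that survive as the smoothing is removed.

**Lemma 4.1.** *Let $f$ be a smooth even density, strictly decreasing on $[0,\infty)$, with $f'\to0$ at infinity. Put $m=f(0)$. Suppose that $f''=\Psi(f)$, where $\Psi$ is continuous and concave on $[0,m]$ and $\Psi(0)=0$. Then $\int_0^m\Psi=0$, and*
$$\Psi\le16m^3,\qquad (f')^2\le32m^3f,\qquad f(x)\le\frac m{\cosh^2(mx/3)}.$$

*Proof.* Replacing $f$ by $f(x/m)/m$, we may assume $m=1$. Integrating the equation from infinity gives $(f')^2=\Phi(f)$, where $\Phi(t)=2\int_0^t\Psi$. As $f'(0)=0$, we get $\int_0^1\Psi=0$. Let $M=\max\Psi$, which is positive since $f$ is not constant. We claim that
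$$Mt^2(1-t)\le\Phi(t)\le2Mt\qquad(0\le t\le1).\tag{4.1}$$

The upper bound is clear. For the lower bound, let $\nu$ be the nonnegative measure $-\Psi''$ on $(0,1)$. Then
$$\Psi(t)=t\Psi(1)+\int\big(\min(t,r)-tr\big)\,d\nu(r).$$
Integrating over $t\in[0,1]$ gives $\Psi(1)=-\int r(1-r)\,d\nu(r)$. Hence
$$\Psi=\int\psi_r\,d\nu(r),\qquad\psi_r(t)=\min(t,r)-r(2-r)t.$$
The maximum of $\psi_r$ is $r(1-r)^2$, so $M\le\int r(1-r)^2\,d\nu(r)$. Also
$$2\int_0^t\psi_r=\begin{cases}(1-r)^2t^2,&t\le r,\\ r(1-t)\big(t-r+t(1-r)\big),&t\ge r.\end{cases}$$
Both expressions are at least $r(1-r)^2\,t^2(1-t)$. Integrating against $\nu$ proves (4.1).

Since $f$ is an even density,
$$\frac12=\int_0^\infty f=\int_0^1\frac{t\,dt}{\sqrt{\Phi(t)}}.$$
By (4.1), the last integral lies between $\frac23(2M)^{-1/2}$ and $2M^{-1/2}$. Thus $\frac89\le M\le16$, which gives the first two estimates. It also gives $-f'\ge\frac23f\sqrt{1-f}$ on $(0,\infty)$. Writing $f=\cosh^{-2}\theta$ with $\theta\ge0$, this reads $\theta'\ge\frac13$, and the third estimate follows. ∎

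*Proof of Theorem 1.2. Sufficiency.* Assume (a) and (b). For $0<u<v<R$, the concavity of $\Psi$ gives
$$f'(u)^2-f'(v)^2\ge\big(f(u)-f(v)\big)\big(f''(u)+f''(v)\big),\tag{4.2}$$
because the left side equals $2\int_{f(v)}^{f(u)}\Psi$.

There are points $v_j\uparrow R$ with $f''(v_j)\ge0$. Otherwise $f'$ would be negative and decreasing near $R$, which contradicts $f'(R)=0$ if $R<\infty$, and $f\ge0$ if $R=\infty$. By (4.2), $f'(u)^2\ge(f(u)-f(v_j))f''(u)$, and in the limit
$$f'(u)^2\ge f(u)f''(u).$$
Hence (4.2) also holds for $0<u<R<v$. Moreover $f'/f$ is negative and nonincreasing on $(0,R)$. So $f'(0+)$ exists in $(-\infty,0]$, and $f$ is log-concave.

For $x,y>0$, put
$$K(x,y)=f(x-y)-f(x+y),\qquad u=|x-y|,\qquad v=x+y.$$
Then $K$ is positive where $u<R$ and zero elsewhere. Where $0<u<R$ and $v\ne R$, direct computation and (4.2) give
$$K^2\,\partial_x\partial_y\log K=f'(u)^2-f'(v)^2-\big(f(u)-f(v)\big)\big(f''(u)+f''(v)\big)\ge0.$$

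Fix $y$. On the interval where $K(\cdot,y)>0$, the function
$$x\longmapsto\partial_y\log K(x,y)=-\frac{f'(x-y)+f'(x+y)}{K(x,y)}$$
is continuous by (a), except for a jump of $-2f'(0+)/K(y,y)\ge0$ at $x=y$. It is therefore nondecreasing.

If the right side of (2.1) is positive, then $K>0$ on $[x_1,x_2]\times[y_1,y_2]$. Integrating $\partial_y\log K(x_2,y)\ge\partial_y\log K(x_1,y)$ over $[y_1,y_2]$ then gives (2.1). So $K$ is $TP_2$.

Now let $g$ be an even continuous density with at most two modes. It is admissible, hence of bounded variation, and
$$(f*g)'(x)=\int_0^\infty K(x,y)\,dg(y)\qquad(x>0).$$
By Lemma 2.3, $f*g$ has no valley.

*Necessity.* Assume that $\mu$ preserves bimodality. Let $\gamma_\varepsilon$ be the centred Gaussian density of variance $\varepsilon$, and let $f_\varepsilon=\mu*\gamma_\varepsilon$. This is a positive, even, real-analytic density, and it tends to $0$ at infinity together with its derivatives. For $c\in\mathbb R$,
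$$(\gamma_\varepsilon''-c\gamma_\varepsilon)'=\Big(\frac{x^2}{\varepsilon^2}-\frac3\varepsilon-c\Big)\gamma_\varepsilon',$$
so $\gamma_\varepsilon''-c\gamma_\varepsilon$ is admissible. By Lemma 2.1, $f_\varepsilon''-cf_\varepsilon$ has no valley.

By Lemma 2.2 and analyticity, $f_\varepsilon$ is strictly decreasing on $[0,\infty)$. We can thus write $f_\varepsilon''=\Psi_\varepsilon(f_\varepsilon)$, where $\Psi_\varepsilon$ is continuous on $[0,m_\varepsilon]$, $m_\varepsilon=f_\varepsilon(0)$, and $\Psi_\varepsilon(0)=0$. By Lemma 2.2 again, $\Psi_\varepsilon$ is concave. So Lemma 4.1 applies to $f_\varepsilon$.

As $\varepsilon\to0$, the measures $f_\varepsilon\,dx$ converge weakly to $\mu$. If $m_\varepsilon\to\infty$ along a subsequence, the third estimate of Lemma 4.1 forces $\mu=\delta_0$. So $m_\varepsilon$ stays bounded, and by the second estimate the $f_\varepsilon$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a continuous density $f$ of $\mu$, nonincreasing on $[0,\infty)$. Put $m=f(0)=\lim m_\varepsilon>0$. The third estimate passes to the limit, so
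$$0<f<m\quad\text{on }(0,R).\tag{4.3}$$

The $\Psi_\varepsilon$ are uniformly bounded above and have integral zero, so they are bounded in $L^1$. By concavity, $\Psi_\varepsilon\le\Psi_\varepsilon(t)$ on one of the intervals $[0,t]$ and $[t,m_\varepsilon]$. Therefore
$$\Psi_\varepsilon(t)\ge-\frac{\|\Psi_\varepsilon\|_1}{\min(t,m_\varepsilon-t)}.$$
Being concave and locally uniformly bounded, the $\Psi_\varepsilon$ converge along a further subsequence, locally uniformly on $(0,m)$, to a concave function $\Psi$. By (4.3), $f_\varepsilon''\to\Psi(f)$ locally uniformly on $(0,R)$. This proves (b).

The second estimate now gives $(f')^2\le32m^3f$ on $(0,R)$. Hence $f'(R-)=0$ if $R<\infty$, and $f$ is $C^1$ on $(0,\infty)$.

Suppose that $f'(x_0)=0$ for some $x_0\in(0,R)$. Then $x_0$ maximizes $f'$ on $(0,R)$, so $\Psi(f(x_0))=0$. Since $\Psi$ is locally Lipschitz, uniqueness for $f''=\Psi(f)$ makes $f$ constant on $(0,R)$. This contradicts (4.3) and the continuity of $f$ at $0$. So (a) holds.

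The last assertion of the theorem follows from Lemma 2.1. ∎

**Remark 4.2.** The criterion is easy to apply. We omit normalizing constants, and take $\alpha,\beta>0$.

- The density $\cosh^{-\beta}x$ always preserves bimodality, since $f''=\beta^2f-\beta(\beta+1)f^{1+2/\beta}$.
- The density $(1-x^2)_+^\beta$ does so exactly when $\beta\ge\frac72$. Indeed, (a) requires $\beta>1$, and with $z=1/(1-x^2)>1$,
$$f'''/f'=2(\beta-1)\big(2(\beta-2)z^2-(2\beta-1)z\big).$$
In particular the Epanechnikov, biweight and triweight kernels all fail.
- The density $e^{-|x|^\alpha}$ does so exactly when $1\le\alpha\le2$. Indeed,
$$f'''/f'=(\alpha-1)(\alpha-2)x^{-2}-3\alpha(\alpha-1)x^{\alpha-2}+\alpha^2x^{2\alpha-2}.$$
Each term is nondecreasing if $1\le\alpha\le2$. Otherwise the sum tends to $+\infty$ at $0$.

**Remark 4.3.** Recall that $f$ is a Pólya frequency function of order $r$ if all minors of size at most $r$ of the kernel $f(x-y)$ are nonnegative. For $r=3$ this forces $\det\big((-1)^jf^{(i+j)}\big)_{0\le i,j\le2}\ge0$ wherever $f$ is smooth. Where $h=-(\log f)''>0$, this determinant equals $f^3h^2\big(2h-(\log h)''\big)$.

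For $e^{-|x|^\alpha}$ with $1<\alpha<2$, the last factor is $2\alpha(\alpha-1)x^{\alpha-2}-(2-\alpha)x^{-2}$, which is negative for small $x>0$. So a density can preserve bimodality without being a Pólya frequency function even of order $3$.

## 5. Sums of uniform variables

We use the classical formula
$$B_k(x)=\frac1{(k-1)!}\sum_{j=0}^k(-1)^j\binom kj\Big(\frac k2-j-x\Big)_+^{k-1},\tag{5.1}$$
and call the points $\frac k2-j$ *knots*. For $k\ge2$, put $w_k=-B_k'$. Since $w_k$ is odd,
$$w_{k+1}(x)=\int_{|x-1/2|}^{x+1/2}w_k\qquad(x>0).$$
By induction, $w_k>0$ on $(0,\frac k2)$. On this interval put $V_k=w_k''/w_k$ away from the knots. For $k\ge5$, the function $B_k$ is $C^3$ and $V_k$ is continuous on all of $(0,\frac k2)$.

**Lemma 5.1.** *Let $k\ge5$ and $0\le t<\frac k2$. If $V_k$ is nondecreasing on $(t,\frac k2)$, then $V_{k+1}$ is nondecreasing on $[t+\frac12,\frac{k+1}2)$.*

*Proof.* For $x$ in the latter interval, let $J_x=\big(x-\frac12,\min(x+\frac12,\frac k2)\big)$. Then
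$$V_{k+1}(x)=\frac{\int_{J_x}V_kw_k}{\int_{J_x}w_k}.$$
This is a weighted mean of a nondecreasing function, over an interval whose two endpoints are nondecreasing in $x$. ∎

*Proof of Theorem 1.3 (1).* Since $B_k=B_6*B_{k-6}$ for $k\ge12$, it suffices to treat $6\le k\le11$. By Theorem 1.2, we must show that $V_k$ is nondecreasing.

We begin with $V_5$. On $[\frac32,\frac52)$ it equals $6(\frac52-x)^{-2}$, which is increasing. For $x=\frac32-t$ with $0\le t\le1$,
$$V_5=\frac{6(1-4t)}{1+3t+3t^2-4t^3}.$$
The derivative in $t$ has the sign of $-7-6t+24t^2-32t^3$, which is negative because $24t^2-32t^3\le2$. So $V_5$ is increasing on $[\frac12,\frac52)$. By Lemma 5.1, $V_6$ is nondecreasing on $[1,3)$.

On $(0,1]$ we have $w_6=x-x^3+\frac5{12}x^4$, and
$$\Big(\frac{w_6}x\Big)^2V_6'=\frac{25}6(1-x)^3+\frac x2+\frac56>0.$$
This settles $k=6$.

By Lemma 5.1 and induction, it remains to check that $V_k$ is nondecreasing on $(0,\frac12]$ for $7\le k\le11$. Put $z=x^2\le\frac14$. Up to a common positive factor, $w_k=xA(z)$ and $w_k''=-xC(z)$, where (5.1) gives:

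| $k$ | $A(z)$ | $C(z)$ |
|---|---|---|
| 7 | $77-56z+16z^2$ | $336-320z$ |
| 8 | $96-64z+24z^2-7z^{5/2}$ | $384-480z+210z^{3/2}$ |
| 9 | $2601-1548z+432z^2-64z^3$ | $9288-8640z+2688z^2$ |
| 10 | $1400-760z+200z^2-40z^3+9z^{7/2}$ | $4560-4000z+1680z^2-504z^{5/2}$ |
| 11 | $469227-233552z+55968z^2-8448z^3+768z^4$ | $1401312-1119360z+354816z^2-55296z^3$ |

On $[0,\frac14]$, each of $A$, $C$, $-A'$ and $-C'$ is an alternating sum with terms of nonincreasing size. It is thus at most its first term, and at least the sum of its first two terms at $z=\frac14$. So $C>0$, and we have the following bounds.

| $k$ | $A\ge$ | $-A'\le$ | $C\le$ | $-C'\ge$ | $\lambda$ |
|---|---|---|---|---|---|
| 7 | 63 | 56 | 336 | 320 | 0.9 |
| 8 | 80 | 64 | 384 | 322 | 0.8 |
| 9 | 2214 | 1548 | 9288 | 7296 | 0.75 |
| 10 | 1210 | 760 | 4560 | 3160 | 0.65 |
| 11 | 410839 | 233552 | 1401312 | 941952 | 0.6 |

In each row, $-A'/A\le\lambda\le-C'/C$. Hence $C/A$ is nonincreasing, and $V_k=-C/A$ is nondecreasing. ∎

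*Proof of Theorem 1.3 (2).* Let $1\le k\le5$ and $K(x,y)=B_k(y-x)-B_k(y+x)$. Let $\mathcal K$ be the convex cone generated by the functions
$$K(\cdot,y)\quad(0<y<\tfrac12),\qquad\qquad-K(\cdot,y)\quad(y>\tfrac12),$$
restricted to $(0,\eta)$, where $\eta<\frac14$ is chosen below. We identify functions that agree almost everywhere, which matters only for $k=1$.

An element $\sum c_iK(\cdot,y_i)$ of $\mathcal K$ is the derivative on $(0,\eta)$ of the Lipschitz function $B_k*\phi$, where $\phi=\sum c_i1_{\{|x|\ge y_i\}}$ is admissible. We show that $\mathcal K$ contains functions that oscillate as often as we like.

*Step 1: for small $\eta$, the cone $\mathcal K$ contains every odd polynomial of degree less than $k$.* There is nothing to prove for $k=1$. Let $k\ge2$, let $y\in(0,\frac k2)$, and let $x>0$ be smaller than the distance from $y$ to the knots. Since the pieces of $B_k$ have degree at most $4$, Taylor's formula is exact:
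$$K(x,y)=w_k(y)\Big(2x+\frac13V_k(y)x^3\Big).$$
For $k=2,3$ we have $V_k=0$, and the points $y=\frac14$ and $y=\frac34$ give $\pm x\in\mathcal K$.

For $k=4,5$, formula (5.1) gives
$$V_4(y)=\frac{-6}{y(4-3y)}\ \text{ on }(0,1),\qquad V_5(y)=\frac{-24}{5-4y^2}\ \text{ on }(0,\tfrac12].$$
With $y_1=\frac25$, we have $-6<V_k(y_1)<0$ in both cases. On the other hand $V_4(1-)=V_5(\frac12+)=-6$, and $V_k>0$ on $(\frac k2-1,\frac k2)$. So there are points $y_2,y_3\in(\frac12,\frac k2)$, not knots, with
$$V_k(y_2)<V_k(y_1)<V_k(y_3).$$
The vectors $(1,V_k(y_1))$, $-(1,V_k(y_2))$ and $-(1,V_k(y_3))$ then generate $\mathbb R^2$ as a convex cone. Step 1 follows once $\eta$ is smaller than the distance from the chosen points to the knots.

*Step 2: for $0<t<\eta$, the cone $\mathcal K$ contains $\pm e_t$, where $e_t(x)=(x-t)_+^{k-1}/(k-1)!$.* For $k=1$ this means $e_t=1_{\{x>t\}}$. By (5.1), $K(\cdot,\frac k2+t)=e_t$ on $(0,\eta)$, so $-e_t\in\mathcal K$. To see that $e_t\in\mathcal K$, combine Step 1 with the identities
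$$
\begin{aligned}
K(x,\tfrac12-t)&=e_t(x)&&(k=1),\\
-K(x,1-t)&=e_t(x)-2x&&(k=2),\\
-K(x,\tfrac k2-1+t)&=k\,e_t(x)-\frac{(1-t+x)^{k-1}-(1-t-x)^{k-1}}{(k-1)!}&&(k=3,4,5).
\end{aligned}
$$

*Step 3: conclusion.* Fix $0<t_0<\dots<t_{2n}<\eta$. The function $e_{t_i}$ vanishes to the left of $t_i$ and is positive to its right. So we can choose real numbers $b_0,\dots,b_{2n-1}$, one after another, such that the integral of $\sum_jb_je_{t_j}$ over $[t_i,t_{i+1}]$ has the sign $(-1)^i$ for each $i$.

By Step 2, this sum belongs to $\mathcal K$. The corresponding admissible function $\phi$ satisfies
$$B_k*\phi(t_0)<B_k*\phi(t_1)>B_k*\phi(t_2)<\dots>B_k*\phi(t_{2n}).$$
By Lemma 2.1, these inequalities persist for a smooth, even, strictly bimodal density $g$ in place of $\phi$. Thus $B_k*g$ has at least $n$ modes. ∎
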